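# Sunflowers and the Price of Randomness in Proper Positive-Only Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive-only learner sees i.i.d. examples from the positive region of an unknown concept and is charged for its errors on both regions. Ben-David, Mansouri, Mehrotra and Zampetakis proved that a class is properly learnable in this model exactly when its VC dimension $d$ is finite and it is uniformly exterior separable. We sharpen this theorem and make it quantitative.

A class is learnable if and only if $d<\infty$ and every closure is contained in an infinite sequence of concepts that covers each outside point at most $d$ times. This gives the optimal sample complexity $\Theta((d+\log(1/\delta))/\varepsilon)$ and the worst-case random-bit complexity $\log_2(d/\varepsilon\delta)\pm O(1)$. We then determine the whole trade-off between samples and random bits, for every class on every domain of cardinality below $\beth_\omega$. With $r$ bits, the sample complexity is
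$$\Theta_{\mathcal H}\Big(\tfrac1\varepsilon\Big(\log\tfrac1\delta+(2^r\varepsilon\delta)^{-2/t}\Big)\Big),$$
where $t$ is a combinatorial index of the class. The endpoint cases $t=0$ and $t=\infty$ are also settled. Taking $r=0$ characterizes deterministic learnability on all these domains, including $\mathbb R^n$, in ZFC. This closes the gap between $\aleph_\omega$ and $\beth_\omega$ left by Ben-David, Mansouri and Mehrotra.

## 1 Introduction

PAC learning [Val84] supplies the learner with examples of both labels. Many data sources record only one label, which leads to the positive-only model studied since [Nat87]. We use a version of the model that counts random bits.

Let $\mathcal H$ be a class of subsets of a domain $\mathcal X$. For a distribution $\mathcal D$ and a target $\ell\in\mathcal H$ with $\mathcal D(\ell)>0$, write $\mathcal D_+=\mathcal D(\cdot\mid\ell)$.

**Definition 1 (Proper positive-only learning with $r$ bits).** An *$r$-bit learner* maps a multiset $s$ of $n$ points and a seed $u\in\{1,\dots,2^r\}$ to a concept $\mathcal A(s,u)\in\mathcal H$. It is *$(\varepsilon,\delta)$-accurate* if, for all $\mathcal D$ and $\ell$ and a uniform seed,
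$$\Pr_{s\sim\mathcal D_+^n,\;u}\big[\mathcal D(\mathcal A(s,u)\,\triangle\,\ell)>\varepsilon\big]\le\delta .$$
Let $m_{\mathcal H}(\varepsilon,\delta,r)$ be the least $n_0$ such that an accurate $r$-bit learner exists for every $n\ge n_0$. The class is *properly learnable* if for all $\varepsilon,\delta$ this is finite for some $r$.

The main theorem of [BMMZ26] characterizes proper learnability by finite VC dimension together with *uniform exterior separability* (Definition 2). That paper leaves the optimal rates and the exact number of random bits open.

A sequel [BMM26] studies deterministic learners. It characterizes them on domains of cardinality below $\aleph_\omega$ and shows that the characterization fails from $\beth_\omega$ on. The range in between is left open, and it is consistent with ZFC that the real line lies in that range. These problems are all parts of one question:

> *How many examples does a proper positive-only learner need when it has $r$ random bits?*

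**Our contributions.**

1. **A sharp form of the characterization (Theorem 1).** A weak coloring condition on samples of at most $d+1$ points suffices for learnability. Learnability in turn forces an infinite sequence of consistent concepts that covers each exterior point at most $d$ times. Both numbers are optimal.
2. **Optimal sample and bit complexity (Theorem 2).** Every learnable class is learned from $O((d+\log(1/\delta))/\varepsilon)$ examples with at most $\log_2(d/\varepsilon\delta)+3$ bits. The first bound is tight for every nontrivial class. The second is tight up to an additive constant for hyperplanes.
3. **The trade-off for every class (Theorem 3).** Below $\beth_\omega$, one index determines $m_{\mathcal H}(\varepsilon,\delta,r)$ up to a factor independent of $\varepsilon$, $\delta$ and $r$.
4. **Deterministic learning up to the exact threshold (Theorem 4).** The characterization of [BMM26] holds on a domain if and only if its cardinality is below $\beth_\omega$. On such domains the worst-case deterministic sample complexity is $\Theta(d^2/(\varepsilon^3\delta^2))$.

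### 1.1 Related Work

**Randomized proper learning.** Let $d^\star$ be the dual VC dimension. The lists in [BMMZ26] have length $O(d^\star\log(1/\eta)/\eta)$ at scale $\eta$. The learner there uses $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples and $\widetilde O(\log(d^\star/\varepsilon\delta))$ bits. We keep its strategy of choosing among proper supersets of the closure, and we reuse its hard instances.

**Deterministic proper learning.** The idea of using the sample as a seed, and of treating nearly constant samples separately, comes from [BMMZ26, Theorem 7]. There one class is learned from $O((\varepsilon\delta)^{-4})$ examples. By Theorem 3, its true complexity is $\Theta(\varepsilon^{-3}\delta^{-2})$.

The closest work to Theorem 4 is [BMM26]. Its general learner relies on finite reconstruction maps, which exist only below $\aleph_\omega$. It also learns one particular class, the marker class, on domains of size up to $|\mathbb R|$ using rational cuts. Our sample code plays the role of those cuts.

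**Bounded overlap.** The selection lemma of [BMM26] gives *finite* lists that cover each exterior point at most $d^\star+1$ times. Such statements are close to the fractional Helly theorem of [Mat04]. Our deterministic learner needs one infinite sequence. The ultrafilter argument that produces it is modeled on the use of coheirs to witness dividing in [CK12].

**Other tools.** The optimal error bound for the closure algorithm is due to [Dar15, Han16], and the sample bound in Theorem 2 follows quickly from it and Theorem 1. We also use the canonical Ramsey theorem [ER50] and the classical stepping-up coloring of shift graphs [EHR65, EH68].

## 2 Preliminaries

**Notation.** We assume $|\mathcal H|\ge2$ and write $d=\operatorname{VCdim}(\mathcal H)\ge1$. A class is *nontrivial* if two distinct concepts intersect. In a trivial class, one example identifies the target. Recall that $\beth_0=\aleph_0$, $\beth_{k+1}=2^{\beth_k}$ and $\beth_\omega=\sup_k\beth_k$. The point mass at $x$ is $\mathbf 1_x$.

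**Version space and closure.** A *realizable set* is a finite nonempty subset $S$ of some concept. Put
$$\mathcal H_S=\{h\in\mathcal H:S\subseteq h\},\qquad \operatorname{CLOS}(S)=\bigcap_{h\in\mathcal H_S}h .$$
Points outside $\operatorname{CLOS}(S)$ are *exterior*. The closure of a multiset is the closure of its support. Note that $\operatorname{CLOS}(S)$ determines $\mathcal H_S$.

**Conventions.** As in [BMMZ26, BMM26], samples are unordered. This matters for the lower bounds with few bits, since the order would be a further source of randomness. Allowing only finitely many bits loses nothing, by [BMMZ26, Theorem 5].

As in [BMM26], distributions have countable support, so that arbitrary learning rules are admissible. This restriction concerns only measurability. If $(s,x)\mapsto\mathbb 1[x\in\mathcal A(s,u)]$ is measurable, the guarantee extends to any $\mathcal D$: apply it to the empirical distribution of $N$ draws and let $N\to\infty$. All our lower bounds use finite supports.

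## 3 Characterizing Conditions

We start from the known condition.

**Definition 2 (Uniform exterior separability [BMMZ26]).** For each $\eta>0$ there is an $M$ such that every realizable $S$ has a list $h_1,\dots,h_M\in\mathcal H_S$ covering each exterior point at most $\eta M$ times.

Our first condition drops all frequencies and all uniformity.

**Definition 3 (Monochromatic separability).** $\mathcal H$ is *monochromatically separable at $S$* if, for every coloring of $\mathcal H_S$ with finitely many colors, $\operatorname{CLOS}(S)$ is the intersection of a nonempty finite family of concepts of one color.

Our second condition replaces a small frequency by an absolute bound.

**Definition 4 (Sunflower).** A *$b$-sunflower over $S$* is an infinite sequence $h_1,h_2,\ldots\in\mathcal H_S$ such that each exterior point lies in $h_i$ for at most $b$ indices $i$.

Repetitions are allowed, so a closure that belongs to $\mathcal H$ gives a constant $0$-sunflower. For $b=1$, the sets $h_i\setminus\operatorname{CLOS}(S)$ are pairwise disjoint, as in an ordinary sunflower.

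**Example (Hyperplanes).** Let $\mathcal L_d$ be the class of linear hyperplanes in $\mathbb Q^{d+1}$. A set is shattered exactly when it is linearly independent and lies in a hyperplane, so the VC dimension is $d$. Closures are linear spans.

Let $\varphi_0,\dots,\varphi_j$ be a basis of the functionals that vanish on $S$. The kernels of $\sum_a i^a\varphi_a$, for $i=1,2,\dots$, form a $d$-sunflower, because a nonzero polynomial of degree at most $d$ has at most $d$ roots. Any $d$ hyperplanes share a nonzero vector, so there is no $(d-1)$-sunflower over $\{0\}$.

The last definition governs the cost of derandomization.

**Definition 5 (Closure index).** $t(\mathcal H)$ is the supremum of all integers $t\ge0$ such that $\operatorname{CLOS}(S)\in\mathcal H$ for every realizable $S$ with $|S|\le t$.

In the terminology of [BMMZ26], $t(\mathcal H)\ge1$ is singleton closure and $t(\mathcal H)=\infty$ is exact exterior separation. Every finite $t$ occurs for a learnable class. Take a set $Z$ of $t+1$ points disjoint from $\mathbb N$, and let the concepts be the nonempty proper subsets of $Z$ and the sets $Z\cup\{i\}$ for $i\in\mathbb N$.

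## 4 Our Results

**Theorem 1 (Sunflower characterization).** *The following are equivalent.*

1. *$\mathcal H$ is properly learnable.*
2. *$d<\infty$ and $\mathcal H$ is uniformly exterior separable.*
3. *$d<\infty$ and $\mathcal H$ is monochromatically separable at every realizable set of at most $d+1$ points.*
4. *$d<\infty$ and every realizable set has a $d$-sunflower.*

*For each $d\ge1$, neither $d+1$ in (3) nor $d$ in (4) can be lowered.*

The equivalence of (1) and (2) is [BMMZ26, Theorem 4]. By (4), one can always take $M=\lceil d/\eta\rceil$ in Definition 2, with all the lists being prefixes of one sequence.

**Theorem 2 (Optimal samples and bits).** *Let $\mathcal H$ be properly learnable, on any domain.*

1. *If $2^r\ge4d/(\varepsilon\delta)$, or if $t(\mathcal H)=\infty$ and $r\ge0$, then*
$$m_{\mathcal H}(\varepsilon,\delta,r)\le\Big\lceil\frac{136(d+1)+32\ln(8/\delta)}{\varepsilon}\Big\rceil .$$

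*Moreover, for $\varepsilon\le1/16$ and $\delta\le1/4$:*

2. *If $\mathcal H$ is nontrivial, then $m_{\mathcal H}(\varepsilon,\delta,r)=\Omega((d+\ln(1/\delta))/\varepsilon)$ for every $r$.*
3. *If $t(\mathcal H)=0$ and $2^r<1/(12\varepsilon\delta)$, then $m_{\mathcal H}(\varepsilon,\delta,r)=\infty$. For $\mathcal L_d$ this holds whenever $2^r<d/(12\varepsilon\delta)$.*

So index $\infty$ needs no randomness, while at index $0$ no amount of data can replace it. For every other index, samples and bits can be exchanged.

**Theorem 3 (Samples versus bits).** *Let $\mathcal H$ be properly learnable, with $1\le t=t(\mathcal H)<\infty$ and $|\mathcal X|\le\beth_k$ for some finite $k$. For all $\varepsilon\le1/(16(t+1))$, $\delta\le1/4$ and $r\ge0$,*
$$\frac{c}{\varepsilon}\left(d+\ln\frac1\delta+\Big(\frac{1}{2^r\varepsilon\delta}\Big)^{2/t}\right)\le m_{\mathcal H}(\varepsilon,\delta,r)\le\frac{K}{\varepsilon}\left(d+\ln\frac1\delta+\Big(\frac{d}{2^r\varepsilon\delta}\Big)^{2/t}\right).$$
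*Here $c>0$ depends only on $t$, and $K$ only on $t$ and $k$. The lower bound holds on every domain.*

Call $\mathcal H$ *deterministically learnable* if a single $0$-bit rule, defined on samples of all sizes, is for every $\varepsilon,\delta$ accurate at all sufficiently large sizes.

**Theorem 4 (Deterministic learning).** *Let $|\mathcal X|<\beth_\omega$.*

1. *$\mathcal H$ is deterministically learnable if and only if it is properly learnable and $t(\mathcal H)\ge1$.*
2. *Let $\mathcal X$ be infinite, $d\ge2$, $\varepsilon\le1/32$ and $\delta\le1/4$. The largest value of $m_{\mathcal H}(\varepsilon,\delta,0)$ over such classes of VC dimension $d$ is $\Theta(d^2/(\varepsilon^3\delta^2))$, with constants depending only on $|\mathcal X|$.*

By [BMM26], the equivalence in (1) fails on every domain of cardinality at least $\beth_\omega$. Hence $\beth_\omega$ is the exact threshold in ZFC. This was previously known under the generalized continuum hypothesis.

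The theorem also identifies the statement behind the independence result of [BMM26]. The marker class on $\aleph_\omega$ is deterministically learnable if and only if $\aleph_\omega<\beth_\omega$.

## 5 Technical Overview

**From colorings to sunflowers.** Monochromatic separability and finite VC dimension imply that, among any $d+2$ consistent concepts, one contains the intersection of the others. They also give an ultrafilter on $\mathcal H_S$ each of whose members has finitely many concepts intersecting exactly in the closure. If $d+1$ generic concepts shared an exterior point, we could vary the redundant concept and contradict this. So a generic sequence is a $d$-sunflower.

**From sunflowers to learners.** In a $d$-sunflower, at most $2d/\varepsilon$ terms have false-positive mass above $\varepsilon/2$. The learner only has to choose an index whose distribution, given the closure, has no atom larger than about $\varepsilon\delta/d$. A random seed does this directly.

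**Using the sample as the seed.** If $t$ points carry nearly all the positive mass, their closure is a safe proper output. Otherwise the sample has at least $t$ counts that fluctuate by about $\sqrt{\varepsilon n}$. It is then worth about $(\varepsilon n)^{t/2}$ seeds, which explains the exponent in Theorem 3.

The difficulty is to keep this randomness while mapping samples to a countable index set. We color the $(k+1)$-subsets of $\mathcal X$ with countably many colors so that no $k+2$ points are homogeneous. The code of a sample is its colored order type, with multiplicities. On heavy atoms, the multiplicities supply the randomness. On light atoms, the canonical Ramsey theorem shows that $k$ sample points define a hash function that spreads the other points over many values. These values can be read from the code.

## 6 Conclusion and Future Work

The closure index determines how the sample complexity of a learnable class depends on accuracy, confidence and randomness, on every domain below $\beth_\omega$. Several questions remain. The bounds in Theorem 3 leave room for a class-dependent factor, which a finer invariant might determine. Our learners use the axiom of choice, and we do not address when they can be made measurable or efficient. We also leave the characterization of non-uniform learnability open.

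## Appendix A: Additional Preliminaries

Apart from standard tail bounds, we use two results without proof.

**Theorem 5 ([Han16, Theorem 1]).** *Let $\mathcal F$ be a family of subsets of $Z$. Let $\psi_n:Z^n\to\mathcal F$ be maps such that $\psi_n(z_1,\dots,z_n)$ contains no $z_i$, and $\psi_{n+1}(z_1,\dots,z_{n+1})\subseteq\psi_n(z_1,\dots,z_n)$. For $n$ i.i.d. draws from $P$, with probability at least $1-\delta$,*
$$P(\psi_n)\le\frac{68\operatorname{VCdim}(\mathcal F)+16\ln(4/\delta)}{n}.$$

**Theorem 6 (Canonical Ramsey theorem [ER50]).** *For all $k,v$ there is an $E$ with the following property. For every map $\chi$ on the $(k+1)$-subsets of a linearly ordered $E$-element set, there are a $v$-element subset $V$ and a set $I\subseteq\{0,\dots,k\}$ such that increasing tuples $x,y$ from $V$ satisfy $\chi(x)=\chi(y)$ exactly when $x_i=y_i$ for all $i\in I$.*

We also need two elementary lemmas.

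**Lemma 7 (Cells).** *Let $P$ be a distribution, $t\ge1$ and $\beta>0$. There are at most $t+1$ disjoint sets, each of mass at least $\beta$, such that every set $T$ of at most $t$ points meeting all of them has $P(T)\ge1-(2t+1)\beta$.*

*In particular, either there are $t+1$ disjoint sets of mass at least $\beta$, or some set of at most $t$ points has mass at least $1-(2t+1)\beta$.*

*Proof.* First choose singletons of mass at least $\beta$. When these run out, choose inclusion-minimal finite sets of unused points with mass at least $\beta$. Each of the latter has mass below $2\beta$. Stop when there are $t+1$ sets or no further choice is possible.

If there are $t+1$ sets, no $T$ meets them all. Otherwise the unused points have total mass at most $\beta$. A set $T$ meeting all the chosen sets contains the singletons, so it misses mass at most $2t\beta+\beta$. ∎

**Lemma 8 (Anti-concentration).** *Suppose a distribution has $M+1$ disjoint sets of mass at least $\gamma$. Then $N\ge1$ independent draws form any given multiset with probability at most $e\,\gamma^{-(M+1)/2}N^{-M/2}$.*

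*Proof.* Enlarge the sets to a partition, with masses $p_0,\dots,p_M$. The multiset determines the counts $n_0,\dots,n_M$ in the parts. With $\operatorname{Poi}_\lambda(j)=e^{-\lambda}\lambda^j/j!$, these counts have probability
$$\frac{\prod_i\operatorname{Poi}_{Np_i}(n_i)}{\operatorname{Poi}_N(N)}.$$
Stirling's bounds give $\operatorname{Poi}_N(N)\ge1/(e\sqrt N)$. Also $\operatorname{Poi}_\lambda(j)\le\lambda^{-1/2}$ for all $j$. This is trivial for $\lambda<1$. For $\lambda\ge1$, the mode $j=\lfloor\lambda\rfloor$ satisfies $\operatorname{Poi}_\lambda(j)\le\operatorname{Poi}_j(j)\le(2\pi j)^{-1/2}\le\lambda^{-1/2}$. Combining these bounds proves the lemma. ∎

## Appendix B: Relationships Between Conditions

In this appendix we prove (3)⇒(4) of Theorem 1. Assume (3) throughout.

### B.1 Consequences of Monochromatic Separability

**Lemma 9.** *Let $S$ be realizable.*

- *(a) Some nonempty $S'\subseteq S$ has $|S'|\le d+1$ and $\mathcal H_{S'}=\mathcal H_S$. Hence $\mathcal H$ is monochromatically separable at $S$.*
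- *(b) Every finite set $F$ of exterior points is disjoint from some $h\in\mathcal H_S$.*
- *(c) For any $f_0,\dots,f_{d+1}\in\mathcal H_S$ there is a $j$ with $\bigcap_{i\ne j}f_i\subseteq f_j$.*

*Proof.* First, (b) holds at any $S$ where $\mathcal H$ is monochromatically separable. Otherwise we could color each $h\in\mathcal H_S$ by a point of $h\cap F$, and every monochromatic intersection would contain an exterior point.

(a) Take a minimal nonempty $S'\subseteq S$ with $\mathcal H_{S'}=\mathcal H_S$. Suppose it contains distinct points $x_0,\dots,x_{d+1}$. Minimality gives $x\notin\operatorname{CLOS}(S'\setminus\{x\})$ for every $x\in S'$.

Put $Y=\{x_1,\dots,x_{d+1}\}$ and let $A\subsetneq Y$. The set $A\cup\{x_0\}$ has at most $d+1$ points, and $Y\setminus A$ lies outside its closure. By the first paragraph, some concept has trace $A$ on $Y$. Some concept also contains $Y$. So $Y$ is shattered, a contradiction. This proves (a), and therefore (b) for all $S$.

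(c) Suppose not. For $j=1,\dots,d+1$, choose $x_j\in\bigcap_{i\neq j}f_i\setminus f_j$. These points are distinct, and we call their set $Y$. For $A\subseteq Y$, the set $S\cup A$ lies in $f_0$ and so is realizable. If $x_j\notin A$, then $f_j$ shows that $x_j\notin\operatorname{CLOS}(S\cup A)$. By (b), $A$ is a trace on $Y$. So $Y$ is again shattered, a contradiction. ∎

### B.2 Constructing the Sunflower

**Proposition 10.** *Every realizable $S$ has a $d$-sunflower.*

*Proof.* Call a nonempty finite tuple from $\mathcal H_S$ *overlapping* if its members share an exterior point. Call $G\subseteq\mathcal H_S$ *centered* if all nonempty finite tuples from $G$ are overlapping.

By Lemma 9(a), $\mathcal H_S$ is not a finite union of centered families. So the complements of centered families have the finite intersection property. Extend them to an ultrafilter $\mathcal U$ on $\mathcal H_S$. No member of $\mathcal U$ is centered.

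Say that a property holds for *almost all* $(f_0,\dots,f_m)$ if
$$\{f_0:\{f_1:\cdots\{f_m:\text{the property holds}\}\in\mathcal U\cdots\}\in\mathcal U\}\in\mathcal U .$$
For each $m$ this defines an ultrafilter on tuples. Inserting a variable that the property does not mention does not affect whether it holds for almost all tuples.

**Step 1: almost all $(d+1)$-tuples are non-overlapping.** Suppose instead that almost all are overlapping. By Lemma 9(c), there is one $j$ such that $\bigcap_{i\ne j}f_i\subseteq f_j$ for almost all $(f_0,\dots,f_{d+1})$. Thus almost all $(d+2)$-tuples satisfy
$$\bigcap_{i\ne j}f_i\ \text{ contains an exterior point and is contained in }f_j. \tag{$*$}$$
We can therefore fix $f_0,\dots,f_{j-1}$ so that $\mathcal U$ contains
$$G=\{g:\ (*)\text{ holds with }f_j=g\text{ for almost all }(f_{j+1},\dots,f_{d+1})\}.$$
Given $g_1,\dots,g_p\in G$, a single choice of $(f_{j+1},\dots,f_{d+1})$ works for all of them. For this choice, $\bigcap_{i\ne j}f_i$ has an exterior point, and that point lies in each of $g_1,\dots,g_p$. So $G$ is centered, a contradiction.

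**Step 2: choosing the sequence.** Choose $h_1,h_2,\dots$ in turn, maintaining the following invariant. For every $a\le d+1$ and all chosen indices $i_1<\dots<i_a$, almost all extensions of $(h_{i_1},\dots,h_{i_a})$ to length $d+1$ are non-overlapping.

Step 1 is the case $a=0$. To preserve the invariant, the next term must lie in finitely many members of $\mathcal U$, so it exists. The case $a=d+1$ says that no exterior point lies in $d+1$ terms. ∎

## Appendix C: Proofs of the Main Results

### C.1 Proofs of Theorems 1 and 2

**The randomized learner.** Assume condition (4). The first $\lceil d/\eta\rceil$ terms of a sunflower satisfy Definition 2, so (4) implies (2).

Condition (2) implies (3). Given $q$ colors, take $\eta<1/q$. One color occupies more than $\eta M$ positions of the list, and the concepts in those positions share no exterior point. In particular, Lemma 9 applies.

Fix $\mathcal D$ and $\ell$, and write $P=\mathcal D_+$. By Lemma 9(a), any $d+2$ points of $\ell$ include one that lies in the closure of the others. So the sets $\ell\setminus\operatorname{CLOS}(S)$ form a family of VC dimension at most $d+1$. Theorem 5 with $Z=\ell$ shows that, for $s\sim P^n$, with probability at least $1-\delta$,
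$$\mathcal D(\ell\setminus\operatorname{CLOS}(s))\le P(\ell\setminus\operatorname{CLOS}(s))\le\frac{68(d+1)+16\ln(4/\delta)}{n}. \tag{1}$$

For each closure $C$, fix a $d$-sunflower $(h_{C,i})_{i\ge1}$. If $C\subseteq\ell$, then $\sum_i\mathcal D(h_{C,i}\setminus\ell)\le d$. Hence
$$\operatorname{Bad}(C):=\{i:\mathcal D(h_{C,i}\setminus\ell)>\varepsilon/2\}\quad\text{has at most }2d/\varepsilon\text{ elements.} \tag{2}$$

The learner outputs $h_{\operatorname{CLOS}(s),u}$. At the sample size in Theorem 2(1), equation (1) bounds its false-negative mass by $\varepsilon/2$, except with probability $\delta/2$. If $2^r\ge4d/(\varepsilon\delta)$, equation (2) gives the same bound for false positives. If $t(\mathcal H)=\infty$, the learner outputs the closure itself instead. This proves that condition (4) implies learnability, with the bound in Theorem 2(1).

**The sample lower bound.** The next argument adapts [EHKV89].

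**Lemma 11.** *Let $\varepsilon\le1/16$ and $\delta\le1/4$, and suppose some learner is $(\varepsilon,\delta)$-accurate on $n$ examples. Then $d<\infty$ and $n\ge(d-1)/(32\varepsilon)$. If $\mathcal H$ is nontrivial, then also $n\ge\ln(1/\delta)/(8\varepsilon)$.*

*Proof.* Let $P$ have finite support, let $P(y)<1$, and suppose some concept $\ell'$ omits $y$ but contains the rest of the support. Given that $y$ is not drawn, the sample is i.i.d. from $P'=P(\cdot\mid\mathcal X\setminus\{y\})$. Accuracy for the distribution $\frac12P'+\frac12\mathbf 1_y$ and target $\ell'$ gives
$$\Pr_{s\sim P^n,\,u}[y\notin\mathcal A(s,u)]\ge(1-\delta)(1-P(y))^n. \tag{3}$$

Let $\{z,y_1,\dots,y_q\}$ be shattered, with $q\ge1$. Take a target containing this set, and let $\mathcal D=P$ give each $y_i$ mass $8\varepsilon/q$ and give $z$ the rest. If $n\le q/(32\varepsilon)$, then by (3) each $y_i$ is omitted with probability at least $9/16$. Accuracy bounds the expected fraction omitted by $1/8+\delta\le3/8$. So $n>q/(32\varepsilon)$.

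If $\mathcal H$ is nontrivial, choose concepts $\ell,\ell'$ and points $z\in\ell\cap\ell'$ and $y\in\ell\setminus\ell'$. Take target $\ell$ and $\mathcal D=P=2\varepsilon\mathbf 1_y+(1-2\varepsilon)\mathbf 1_z$. Then (3) gives $\delta\ge\frac34e^{-4\varepsilon n}$, which implies the second bound. ∎

This proves Theorem 2(2).

**Learnability implies condition (3).** Lemma 11 gives $d<\infty$. Fix a realizable $S$ and a $q$-coloring of $\mathcal H_S$. Take an accurate learner for $\varepsilon=1/(4|S|)$ and $\delta=1/(q+2)$. Let $\nu$ be the law of its output when the sample comes from the uniform distribution $U_S$. This law has finite support.

We use the instances of [BMMZ26]. Accuracy for $\mathcal D=U_S$ gives $\nu(\mathcal H_S)\ge1-\delta$. For an exterior point $x$, accuracy for $\frac12U_S+\frac12\mathbf 1_x$ and a target in $\mathcal H_S$ omitting $x$ gives $\nu\{h:x\in h\}\le\delta$.

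Some color has mass at least $(1-\delta)/q>\delta$. Its finitely many members in the support of $\nu$ therefore share no exterior point. Together with Proposition 10, this proves all the equivalences in Theorem 1.

**Sharpness in Theorem 1.** The class $\mathcal L_d$ shows that $d$ cannot be lowered in condition (4).

For condition (3), take $|Z|=d+1$ and two further points $a,b$. Let the concepts be $Z\cup\{a\}$, $Z\cup\{b\}$ and the nonempty proper subsets of $Z$. Every $d$-subset of $Z$ is shattered. The set $Z$ is not, and neither is any set of two or more points containing $a$ or $b$. So the VC dimension is $d$. All realizable sets of at most $d$ points have their closure in the class. Monochromatic separability fails at $Z$, as we can give its two consistent concepts different colors. This completes the proof of Theorem 1.

**The lower bound for few bits.**

**Lemma 12.** *Let $\mathcal H$ be properly learnable, and let $Z$ be a realizable set of $t+1$ points, where $t\ge0$. Suppose that any $\kappa\ge1$ members of $\mathcal H_Z$, with repetitions allowed, share an exterior point. Let $\varepsilon\le1/(16(t+1))$ and $\delta\le1/4$. If an $r$-bit learner is $(\varepsilon,\delta)$-accurate on $n$ examples, then*
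$$\big(1+\sqrt{32\,t\varepsilon n}\big)^t\ge\frac{\kappa}{12\cdot2^r\varepsilon\delta}.$$

*Proof.* Let $P$ give mass $4\varepsilon$ to each of $t$ points of $Z$, and the remaining mass to the last point. Put $J=\lfloor1/(3\varepsilon)\rfloor\ge1/(6\varepsilon)$.

We claim that any set of at most $\kappa J$ inputs $(s,u)$ has probability at most $\delta$ when $s\sim P^n$. Consider the outputs on these inputs. Split those lying in $\mathcal H_Z$ into at most $J$ groups of size at most $\kappa$, and choose a common exterior point for each group. Let $F$ be the set of chosen points, or a single arbitrary exterior point if there are no groups.

By Lemma 9(b), some target $\ell\in\mathcal H_Z$ misses $F$. Let $\mathcal D=\frac12P+\frac12U_F$, so that $\mathcal D_+=P$. Every point of $Z\cup F$ has $\mathcal D$-mass above $\varepsilon$. Each output under consideration omits a point of $Z$ or contains a point of $F$. So the learner fails on all these inputs, and the claim follows.

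Put $L=(1+\sqrt{32t\varepsilon n})^t$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ all $t$ counts lie within $\sqrt{8t\varepsilon n}$ of $4\varepsilon n$. These counts determine the multiset. So at most $2^rL$ inputs carry probability at least $1/2$. Applying the claim to the most likely of them gives
$$\tfrac12\min\{1,\ \kappa J/(2^rL)\}\le\delta .$$
Since $\delta<1/2$, the lemma follows. ∎

If $\operatorname{CLOS}(Z)\notin\mathcal H$, the hypothesis holds with $\kappa=1$. For $\mathcal L_d$ and $Z=\{0\}$, it holds with $\kappa=d$. The case $t=0$ now gives Theorem 2(3) and completes the proof of Theorem 2.

### C.2 Extracting Randomness from the Sample

Fix $k\ge1$ with $|\mathcal X|\le\beth_k$, and fix a linear order on $\mathcal X$. The first lemma is classical, and we include its proof.

**Lemma 13.** *The $(k+1)$-subsets of $\mathcal X$ have a coloring $\chi$ with values in $\mathbb N$ that is not constant on the subsets of any $k+2$ points.*

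*Proof.* We show by induction on $k\ge0$ that every set $X$ with $|X|\le\beth_k$ has a map $f:X^{k+1}\to\mathbb N$ such that
$$f(x_0,\dots,x_k)\ne f(x_1,\dots,x_{k+1})\quad\text{whenever }x_i\neq x_{i+1}\text{ for all }i .$$
For $k=0$, take an injection.

For $k\ge1$, regard $X$ as a subset of $\{0,1\}^Y$ with $|Y|=\beth_{k-1}$. For $x\ne y$, choose a coordinate $z$ where they differ and put $g(x,y)=(z,x(z))$. Define $g(x,x)$ arbitrarily. Then $g(x,y)\ne g(y,w)$ whenever $x\ne y$ and $y\ne w$. Let $f'$ be the map for $Y\times\{0,1\}$ given by induction. The required map is
$$f(x_0,\dots,x_k)=f'\big(g(x_0,x_1),\dots,g(x_{k-1},x_k)\big).$$
Finally, let $\chi$ apply $f$ to a set listed in increasing order. ∎

For a tuple $a$ of $k$ distinct points, define the *hash* $\pi_a(x)=\chi(a\cup\{x\})$ for $x\notin a$, and $\pi_a(x)=\ast$ for $x\in a$. If $a$ has a repeated entry, put $\pi_a\equiv\ast$.

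**Lemma 14 (Random hashes spread).** *For each $M\ge1$ there is a $\gamma=\gamma(k,M)\in(0,1)$ with the following property. Let $Q$ be a distribution whose atoms have mass at most $\gamma$. With probability at least $\gamma$, a tuple $a\sim Q^k$ is* good, *meaning that the law of $\pi_a(x)$ for $x\sim Q$ has $M+1$ disjoint sets of mass at least $\gamma$.*

*Proof.* Take $E$ from Theorem 6 with $v=k+M+1$. Put
$$p=\frac1{2E^{v}},\qquad\gamma=\frac{p}{2(M+1)(2M+1)} .$$

Given $E$ distinct points, take $V$ and $I$ as in Theorem 6. Since $v\ge k+2$, Lemma 13 shows that $I$ contains some index $i$. Let $a$ consist of the $i$ smallest and the $k-i$ largest points of $V$. Each of the other $M+1$ points $x\in V$ occupies position $i$ in $a\cup\{x\}$. So these points have distinct hashes.

Since $\gamma\le E^{-2}$, a sequence of $E$ draws from $Q$ has no repetition with probability at least $1/2$. There are at most $E^v$ ways to choose the positions of $a$ and of the other $M+1$ points in the sequence. By a union bound and symmetry,
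$$\Pr_{a\sim Q^k,\ x_0,\dots,x_M\sim Q}\big[\pi_a(x_0),\dots,\pi_a(x_M)\text{ are distinct}\big]\ge p .$$

If $a$ is not good, Lemma 7 shows that $M$ hash values carry all but $(2M+1)\gamma$ of the mass. For such $a$, the hashes are distinct with probability at most $(M+1)(2M+1)\gamma=p/2$. So $a$ is good with probability at least $p/2\ge\gamma$. ∎

**The code of a sample.** Let $s$ have support $x_1<\dots<x_m$. Its *code* records:

- the number $m$ and the multiplicities of $x_1,\dots,x_m$;
- the color $\chi(\{x_j:j\in J\})$ for each $J\subseteq\{1,\dots,m\}$ with $|J|=k+1$.

It does not record the points themselves, so there are only countably many codes.

**Lemma 15 (Extraction).** *For each $t\ge1$ there is a $K_0=K_0(t,k)$ such that the following holds. Let $\mathcal H$ be properly learnable, let $P$ be supported in a concept, and suppose that $P(T)\le1-\alpha$ whenever $|T|\le t$, where $\alpha>0$. Let $s\sim P^n$ with $n\ge K_0(d+\ln(1/\delta))/\alpha$.*

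*Then there is a random variable $W$, jointly distributed with $s$, that determines $\operatorname{CLOS}(s)$ and with probability at least $1-\delta$ satisfies*
$$\sup_c\ \Pr[\operatorname{code}(s)=c\mid W]\le K_0(\alpha n)^{-t/2}.$$

*Proof.* Put $M=t+2k$, $\gamma=\gamma(k,M)$ and $\rho=\alpha\gamma/2$. Let $p_1\ge p_2\ge\cdots$ be the masses of the atoms of $P$. For the analysis we order the draws, and let $s'$ be the first $\lceil n/2\rceil$ of them. We will discard three events, each of probability at most $\delta/3$ when $K_0$ is large enough.

**Step 1: a component inside the closure.** We define a distribution $Q$ from $P$ and $s'$.

- *Heavy case: $p_{t+1}\ge\rho$.* Discard the event that $s'$ misses one of the $t+1$ heaviest atoms. It has probability at most $(t+1)e^{-\rho n/2}$. Let $Q$ be uniform on these atoms.
- *Light case: $p_{t+1}<\rho$.* Using (1), discard the event $P(\operatorname{CLOS}(s'))<1-\alpha/2$. Let $B$ be $\operatorname{CLOS}(s')$ with the $t$ heaviest atoms of $P$ removed, so that $P(B)\ge\alpha/2$. Let $Q=P(\cdot\mid B)$. Its atoms have mass at most $\gamma$.

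In both cases, $Q$ is supported in $\operatorname{CLOS}(s')$ and $P\ge\rho Q$ pointwise. Write $P=\rho Q+(1-\rho)P'$. On the discarded event, let $W$ be the whole sample.

**Step 2: defining $W$.** Generate each remaining draw by tossing a coin of bias $\rho$. On heads, draw from $Q$ and call the draw *free*. On tails, draw from $P'$. Let $N$ be the number of free draws. Using a Chernoff bound, discard the event $N<\rho n/6$.

Let $W$ reveal $s'$, all the coins, all the non-free draws, and the first $\lfloor N/2\rfloor$ free draws. The other $N'=\lceil N/2\rceil$ draws are *hidden*. Given $W$, they are i.i.d. from $Q$. They lie in $\operatorname{CLOS}(s')$, so they do not change the version space. Thus $W$ determines $\operatorname{CLOS}(s)$.

**Step 3: the heavy case.** Every atom of $Q$ occurs in $s'$, so $W$ determines the support of $s$. Hence $W$ and the code determine $s$, and with it the hidden multiset. By Lemma 8, each code has conditional probability at most $e(t+1)^{(t+1)/2}(N')^{-t/2}$.

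**Step 4: the light case.** The revealed free draws contain $\lfloor N/(2k)\rfloor$ independent $k$-tuples. Discard the event that none of them is good. By Lemma 14, its conditional probability is at most $(1-\gamma)^{\lfloor N/(2k)\rfloor}$. Let $a$ be the first good tuple. It is determined by $W$, and its entries are distinct.

The rank of an entry of $a$ in the support of $s$ exceeds its rank among the distinct revealed points by an integer between $0$ and $N'$. So, given $W$, the $k$ ranks have at most $(N'+1)^k$ possible values.

These ranks and the code determine the multiset $\pi_a(s)$. Subtracting the hashes of the revealed draws gives the multiset of hashes of the hidden draws. Thus, given $W$, each code is compatible with at most $(N'+1)^k$ values of this last multiset. As $a$ is good, Lemma 8 bounds the conditional probability of the code by
$$(N'+1)^k\,e\,\gamma^{-(M+1)/2}(N')^{-M/2}\le2^ke\,\gamma^{-(M+1)/2}(N')^{-t/2}.$$

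In both cases, $N'\ge\alpha\gamma n/24$ gives the stated bound. ∎

### C.3 Proof of Theorem 3

**Lower bound.** Some realizable $Z$ of $t+1$ points has $\operatorname{CLOS}(Z)\notin\mathcal H$. Then $\mathcal H_Z$ has at least two members, so $\mathcal H$ is nontrivial. Lemma 11 gives the first two terms, and also $\varepsilon n\ge1/8$. Hence $1+\sqrt{32t\varepsilon n}\le9\sqrt{t\varepsilon n}$, and Lemma 12 yields
$$n\ge\frac1{81\,t\varepsilon}\Big(\frac{\kappa}{12\cdot2^r\varepsilon\delta}\Big)^{2/t}. \tag{4}$$
Taking $\kappa=1$ gives the third term.

**Learning algorithm.** We prove the upper bound for every integer $t$ with $1\le t\le t(\mathcal H)$. We may assume $k\ge1$. Put $\beta=\varepsilon/(2t+1)$ and $\alpha=\beta/4$. Fix an injection $\iota$ from pairs (code, seed) into the positive integers. On input $(s,u)$, the learner acts as follows.

1. Suppose some nonempty set $T$ of at most $t$ sample points leaves fewer than $\beta n/2$ draws outside it. Output $\operatorname{CLOS}(T)$ for one such $T$, chosen as a function of $s$.
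2. Otherwise, output $h_{C,\,\iota(\operatorname{code}(s),u)}$, where $C=\operatorname{CLOS}(s)$.

Both outputs belong to $\mathcal H$. Fix $\mathcal D$ and $\ell$, write $P=\mathcal D_+$, and let $n$ be at least the claimed upper bound, with $K$ sufficiently large.

**Error in the first branch.** Take the sets of Lemma 7 for $P$, $t$ and $\beta$. Except with probability $(t+1)e^{-\beta n/8}\le\delta/4$, each receives at least $\beta n/2$ draws. Then any $T$ used in the first branch meets all of them, so $P(T)\ge1-\varepsilon$. Since $T\subseteq\operatorname{CLOS}(T)\subseteq\ell$, the error is at most $\varepsilon$.

**Error in the second branch.** Suppose first that some $T$ with $|T|\le t$ has $P(T)>1-\alpha$. The second branch then requires at least $2\alpha n$ draws outside $T$. This has probability at most $e^{-\alpha n/3}\le\delta/4$.

Otherwise, apply Lemma 15 with confidence parameter $\delta/4$, taking the seed independent of $(s,W)$. Given $W$, the set $\operatorname{Bad}(C)$ is fixed. Each of its elements comes from at most one pair (code, seed). By (2),
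$$\Pr\big[\iota(\operatorname{code}(s),u)\in\operatorname{Bad}(C)\big]\le\frac\delta4+\frac{2d}{\varepsilon}\cdot\frac{K_0(\alpha n)^{-t/2}}{2^r}\le\frac\delta2 .$$
The last inequality holds once $\alpha n\ge(8K_0d/(2^r\varepsilon\delta))^{2/t}$. This estimate does not condition on which branch is taken.

By (1), $\mathcal D(\ell\setminus C)\le\varepsilon/2$ except with probability $\delta/4$. So the probability of taking the second branch and erring by more than $\varepsilon$ is at most $3\delta/4$. Adding the first branch gives failure probability at most $\delta$. ∎

### C.4 Proof of Theorem 4

**Part 1.** A deterministically learnable class is properly learnable, and Theorem 2(3) with $r=0$ excludes $t(\mathcal H)=0$.

Conversely, let $\mathcal H$ be properly learnable with $t(\mathcal H)\ge1$, and choose $k$ with $|\mathcal X|\le\beth_k$. The learner of Appendix C.3 with $t=1$ and $r=0$ gives
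$$m_{\mathcal H}(\varepsilon,\delta,0)=O_k\big(d^2/(\varepsilon^3\delta^2)\big).$$
To obtain a single rule, run it on samples of size $n$ with $\varepsilon=\delta=n^{-1/6}$. The required sample size is then $O_k(d^2n^{5/6})$, which is below $n$ for all large $n$.

**Part 2.** The upper bound was just proved. For the lower bound, embed $\mathbb Q^{d+1}\cup\{a\}$ in $\mathcal X$, where $a$ is a new point. Let $\mathcal H$ consist of all singletons and all sets $h\cup\{a\}$ with $h\in\mathcal L_d$.

Suppose a set $Y$ of at least three points is shattered. Then $Y$ and each $Y\setminus\{y\}$ are traces of concepts of the second kind. So $Y$ omits $a$, is linearly independent, and lies in a hyperplane. Conversely, any $d$ independent vectors are shattered. As $d\ge2$, the VC dimension is $d$.

Singletons are their own closures, and larger realizable sets inherit $d$-sunflowers from $\mathcal L_d$. So $\mathcal H$ is properly learnable and $t(\mathcal H)\ge1$.

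Finally, $Z=\{0,a\}$ is its own closure, and any $d$ members of $\mathcal H_Z$ share a nonzero vector. Inequality (4) with $t=1$, $r=0$ and $\kappa=d$ gives $m_{\mathcal H}(\varepsilon,\delta,0)=\Omega(d^2/(\varepsilon^3\delta^2))$. ∎
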